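\documentclass[9pt,technote]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\val}{\operatorname{val}}

\begin{document}

\title{The Exact Data Rate of Joint Inter-Agent State Observation and Average Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note determines the data rates at which identical, noise-free, discrete-time linear agents can meet two objectives together. The state of each agent must be recoverable from the symbols that this agent broadcasts, and all states must approach the free trajectory issued from the weighted average of the initial states. Arbitrary causal encoders, decoders and controllers are admitted. For stabilizable and detectable agents on a fixed directed graph with a spanning tree, the region of sufficient rates is found up to its boundary. The threshold for a common rate is $(2-1/r)h$, where $h$ is the topological entropy of one agent and $r$ is the number of agents that can reach all others. On directed cycles with rational weights, the same region is attained with the Certainty Equivalence control law. On undirected trees, the region is also found when only a prescribed set of agents has to be observed. If none has to be, the threshold drops to $h$ on a star and to $3h/2$ on a path of at least four agents.
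\end{abstract}

\section{Introduction}

Agents that coordinate over digital channels learn about each other only through finite alphabets. Dynamic encoding and decoding makes exact agreement possible in spite of this. It was used for averaging by Carli {\it et al.} \cite{CBZ} and, with finite-level quantizers, by Li {\it et al.} \cite{LFXZ}. You and Xie \cite{YX} treated general linear agents with measurable states. Sufficient numbers of bits for agents with partially measurable states were given in \cite{LX} for double integrators and in \cite{QXH} for high-order oscillators.

Meng, Li and Zhang \cite{MLZ} treated communication and control as one problem. In their framework each agent has a single encoder, whose output goes to all of its listeners. \emph{Inter-agent state observation} means that a decoder driven by this output alone recovers the state of the sender. \emph{Cooperative stabilization} means that the states agree asymptotically; under their control law, the states then follow the free trajectory issued from a weighted average of the initial states. They gave conditions for both objectives to be attainable with some finite number of quantization levels.

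For a single plant, the data rate needed for observation or stabilization is its topological entropy $h$ \cite{TM}, \cite{NE}. Regions of rates for invariance problems in networks were studied by Kawan and Delvenne \cite{KD}. In the setting of \cite{MLZ}, every stream ends up describing the same trajectory, and that trajectory has entropy $h$. One might therefore expect $h$ bits per agent and step to be enough. This leads to our question: \emph{what do the two objectives of \cite{MLZ} cost when they are imposed together, and how much of the cost is due to observation?}

The closest converse results known to us concern the computation of sums in networks. Su and El Gamal \cite{SE} sharpened the cut-set bound for Gaussian averaging on trees, and Kowshik and Kumar \cite{KK} studied function computation on directed and undirected graphs. Zhou and Sun \cite{ZS} bounded the rate at which all nodes can compute a sum over point-to-point links. They compared the cut-set bound with schemes that collect the sum at one node and then distribute it, and showed that the two agree on bidirected trees. The optimality of such schemes in networks with switches is examined in \cite{TCC}. To our knowledge, none of these works requires the stream of each node to be decodable on its own. In our problem the cut-set bound is satisfied by the common rate $h$, and it is off by a factor that approaches two.

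In this note, we prove the following for noise-free, stabilizable and detectable agents. Each rate region is determined up to its boundary.
\begin{itemize}
\item On every directed graph with a spanning tree, each agent needs rate $h$, and any $k$ agents that can each reach the whole network need $(2k-1)h$ in total. These conditions are also sufficient. On a strongly connected graph with $N$ agents, the threshold for a common rate is thus $(2-1/N)h$, however many edges there are.
\item The control law of \cite{MLZ}, with suitable encoders and decoders, attains the least total rate on strongly connected graphs with rational weights in which some agent lies on every directed cycle. If the graph is itself a directed cycle, it attains the whole region.
\item On undirected trees, we find the region when only the agents of a given set $W$ must be observed. For $N\ge3$ the threshold for a common rate is $(2-1/f)h$, where $f$ counts the agents that belong to $W$ or are adjacent to a leaf outside $W$.
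\end{itemize}
The proofs use several known ideas. Collecting and distributing a sum, with time sharing over the collector, is the scheme of \cite{ZS} and of the earlier work cited there. Coding a broadcast against what the listeners already know goes back to Birk and Kol \cite{BK}. The lower bounds use the rectangle property of interactive protocols \cite{KN}, and on trees a splitting of information by speaker in the spirit of directed information \cite{Ma}.

We use the following notation. Logarithms are to base $2$. Entropy and mutual information are $H$ and $I$. The $\ell$th entry of a vector $z$ is $[z]_\ell$, and $\lfloor z\rfloor$ is taken entrywise. For a vector $\omega$ indexed by agents, $\omega(U)=\sum_{i\in U}\omega_i$. For a square matrix $A$ we put $h(A)=\sum_\lambda\log\max\{1,|\lambda|\}$, where $\lambda$ runs over the eigenvalues with multiplicity.

\section{Problem Formulation}

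There are $N\ge2$ agents, described by
\begin{equation}\label{agent}
x_i(t+1)=Ax_i(t)+Bu_i(t),\qquad y_i(t)=Cx_i(t),
\end{equation}
for $t=0,1,\dots$, with $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$ and $y_i\in\mathbb R^p$. We write $h=h(A)$. The graph $\mathscr G$ has node set $V=\{1,\dots,N\}$ and weights $a_{ij}\ge0$, with $a_{ii}=0$. Agent $i$ hears agent $j$ if $a_{ij}>0$; then $j$ belongs to the neighbor set $N_i$. The Laplacian is given by $(\mathcal L\phi)_i=\sum_ja_{ij}(\phi_i-\phi_j)$.

Throughout, $\mathscr G$ has a spanning tree. Hence there is a unique probability vector $\pi$ with $\pi^T\mathcal L=0$. Its support $V_0$ consists of the agents from which every agent can be reached, and it induces a strongly connected subgraph. Put $r=|V_0|$ and
\[
\bar x(t)=A^t\sum_{i}\pi_ix_i(0).
\]

A \emph{protocol} has a fixed list of transmission slots $\nu=1,2,\dots$. Each slot has a speaker, a time and a finite alphabet $\mathcal S_\nu$. The times are nondecreasing, and each time has finitely many slots. The symbol $s_\nu\in\mathcal S_\nu$ reaches all listeners of the speaker. Let $M_j(t)$ be the string sent by agent $j$ up to time $t$. The protocol specifies Borel maps of three kinds.
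\begin{itemize}
\item \emph{Encoders:} $s_\nu$ is a function of the speaker's outputs up to the time of the slot, and of the earlier symbols of the speaker and its neighbors.
\item \emph{Decoders:} the estimate $\hat x_j(t)$ is a function of $M_j(t)$.
\item \emph{Controllers:} $u_i(t)$ is a function of $y_i(0),\dots,y_i(t)$, of $M_i(t)$ and of $M_j(t)$, $j\in N_i$.
\end{itemize}
These maps may depend on time and on $(A,B,C,\mathscr G)$. The \emph{data rate} of agent $j$ is
\[
R_j=\limsup_{t\to\infty}\frac1t\sum_\nu\log|\mathcal S_\nu|,
\]
where the sum is over the slots of $j$ up to time $t$. The objectives are
\begin{align*}
&(a)\quad \lim_{t\to\infty}\big(x_j(t)-\hat x_j(t)\big)=0,\qquad j\in V,\\
&(b)\quad \lim_{t\to\infty}\big(x_i(t)-\bar x(t)\big)=0,\qquad i\in V.
\end{align*}
A protocol achieves them \emph{locally} if they hold for all initial states in some neighborhood of the origin, and \emph{globally} if they hold for all initial states. We call a protocol \emph{conservative} if $\sum_i\pi_iu_i(t)=0$ at all times.

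\begin{remark}
The protocols of \cite{MLZ} are of this form once the initial values of their encoders are fixed. At each step, every agent sends a quantized innovation and then a quantized input correction, so that
\begin{equation}\label{mlzrate}
R_j=p\log(2L+1)+m\log(2L_u+1),
\end{equation}
where $L$ and $L_u$ are the level parameters of the two quantizers. The control law used there is the Certainty Equivalence law
\begin{equation}\label{ce}
u_i(t)=K\sum_{j\in N_i}a_{ij}\big(\hat x_j(t)-\hat x_i(t)\big),
\end{equation}
which is conservative.
\end{remark}

\begin{remark}
Objective $(a)$ is inter-agent state observation. For a conservative protocol, $\sum_i\pi_ix_i(t)=\bar x(t)$, so $(b)$ is equivalent to cooperative stabilization, $x_i(t)-x_j(t)\to0$. For other protocols, $(b)$ excludes the trivial solution in which each agent silently steers itself to the origin; see \cite[Remarks 3 and 4]{MLZ}.
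\end{remark}

\section{Main Results}

The sufficiency statements use two assumptions, which the necessity statements do not need.

\vskip 0.1cm
\textbf{H1)} $(A,B)$ is stabilizable.

\textbf{H2)} $(A,C)$ is detectable.
\vskip 0.1cm

The central conditions on the rates are
\begin{equation}\label{region}
\begin{aligned}
&R_j\ge h, && j\in V,\\
&\sum_{j\in U}R_j\ge(2|U|-1)h, && \emptyset\ne U\subseteq V_0 .
\end{aligned}
\end{equation}
Theorems \ref{suff}, \ref{celaw} and \ref{tree} are proved in the Appendix, which also contains three lemmas.

\begin{theorem}\label{suff}
Let \textbf{H1)} and \textbf{H2)} hold, and let $R_1^*,\dots,R_N^*$ satisfy all inequalities in (\ref{region}) strictly. Then a conservative protocol with $R_j\le R_j^*$ achieves $(a)$ and $(b)$ globally, with exponential convergence. If the numbers $2^{R_j^*}$ are integers, agent $j$ can send one symbol per step from a fixed alphabet of that size.
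\end{theorem}

The next theorem shows that no protocol does better, even on an arbitrarily small set of initial states around the origin.

\begin{theorem}\label{nec}
If a protocol achieves $(a)$ and $(b)$ locally, then its rates satisfy (\ref{region}).
\end{theorem}

\noindent\textbf{Proof}:
We may assume $h>0$. Fix a nonempty $U\subseteq V_0$. Choose the initial states at random as described before Lemma \ref{ent}: the agents in $U$ start from independent states determined by $\xi_i$, $i\in U$, and all others start from zero. For a horizon $t$, let $X_i$ and $S=\sum_{i\in U}X_i$ be the integer vectors defined there, and write $M_j=M_j(t)$. Lemma \ref{ent} gives
\[
H(X_i)=ht+O(1),\qquad H(S)=ht+O(1).
\]

By $(a)$ and $(b)$, $\hat x_j(t)-\bar x(t)\to0$. Since $\hat x_j(t)$ is a function of $M_j$, Lemma \ref{ent} also gives $H(S\mid M_j)=o(t)$ for every $j\in V$. Therefore
\begin{equation}\label{common}
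\begin{aligned}
H(M_j)&=H(S)+H(M_j\mid S)-H(S\mid M_j)\\
&=ht+H(M_j\mid S)+o(t).
\end{aligned}
\end{equation}
As $\limsup_tH(M_j)/t\le R_j$, this proves $R_j\ge h$.

Let $\Pi$ list the symbols sent by the agents in $U$ up to time $t$, in the order of their slots. Apply Lemma \ref{sim} to the set $\{j\}\cup(V\setminus U)$, where $j\in U$. It shows that each symbol of $j$ is a function of $\xi_j$ and of the earlier entries of $\Pi$. So Lemma \ref{rect} applies and yields
\[
H(X_i\mid\Pi)\le H(S\mid\Pi)=o(t),\qquad i\in U.
\]
Thus the streams together reveal every summand of $S$. The $X_i$ are independent, so
\[
H(\Pi)\ge\sum_{i\in U}\big(H(X_i)-H(X_i\mid\Pi)\big)\ge|U|ht-o(t).
\]
It follows that
\[
\sum_{j\in U}H(M_j\mid S)\ge H(\Pi\mid S)\ge(|U|-1)ht-o(t).
\]
Summing (\ref{common}) over $j\in U$ gives $\sum_{j\in U}H(M_j)\ge(2|U|-1)ht-o(t)$, and (\ref{region}) follows. \qed

\begin{remark}\label{collector}
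The conditions on $V_0$ in (\ref{region}) say that
\[
R_j\ge(2-\omega_j)h,\qquad j\in V_0,
\]
for some probability vector $\omega$ on $V_0$. Indeed, for $h>0$ they say that the numbers $\max\{0,2-R_j/h\}$, $j\in V_0$, have sum at most one. An agent pays $h$ to contribute to the average and $h$ to make its own state decodable. For each digit of the average, only the agent that completes the sum can do both with one transmission, and $\omega_j$ is the share of digits that agent $j$ completes.

If all agents have the same rate, the threshold is
\[
(2-1/r)\,h .
\]
In particular, (\ref{mlzrate}) is at least this large for every protocol of \cite{MLZ} that achieves local cooperatability.
\end{remark}

\begin{remark}\label{speed}
Suppose that the errors in $(a)$ and $(b)$ must be $o(\gamma^t)$, where $\gamma\in(0,1)$. Dividing all states, inputs, outputs and estimates by $\gamma^t$ gives the original problem for $(A/\gamma,B/\gamma,C)$, and preserves (\ref{ce}). So all our results apply to this triple, with $h=h(A/\gamma)$. For single integrators on a strongly connected graph with common rate $R>0$, the infimum of the attainable convergence factors is therefore $2^{-RN/(2N-1)}$.
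\end{remark}

Theorem \ref{suff} leaves the controller free. On some graphs, the law (\ref{ce}) can be kept at no cost. Let $V_c$ be the set of agents that lie on every directed cycle of $\mathscr G$.

\begin{theorem}\label{celaw}
Let $\mathscr G$ be strongly connected with rational weights, and let $V_c\neq\emptyset$. Suppose that \textbf{H2)} holds and that $(A,BK)$ is stabilizable. Let $\omega$ be a probability vector supported on $V_c$, and let $R_j^*>(2-\omega_j)h$ for all $j$. Then the conclusions of Theorem \ref{suff} hold for a protocol whose control law is (\ref{ce}).
\end{theorem}

\begin{remark}
Under \textbf{H1)} one may take $K=B^T$. By Theorems \ref{nec} and \ref{celaw}, the infimum of the total rate under (\ref{ce}) is $(2N-1)h$ on all these graphs, which include the undirected stars. On a directed cycle $V_c=V$, and the whole interior of (\ref{region}) is attained. The encoders and decoders used here are not those of \cite{MLZ}.
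\end{remark}

We now separate the cost of observation from that of synchronization. Let $W\subseteq V$, and let $(a_W)$ denote objective $(a)$ for the agents $j\in W$ only. Suppose that $\mathscr G$ is an undirected tree, that is, a tree whose edges carry positive weights in both directions. For $j\in N_v$, let $V_{vj}$ be the component containing $j$ after the edge $\{v,j\}$ is deleted. For a probability vector $\omega$ on $V$, put
\[
c_v(\omega)=
\begin{cases}
2-\omega_v, & v\in W,\\
2-\omega_v-\min_{j\in N_v}\omega(V_{vj}), & v\notin W.
\end{cases}
\]

\begin{theorem}\label{tree}
Let $\mathscr G$ be an undirected tree.

(i) If a protocol achieves $(a_W)$ and $(b)$ locally, then there is a probability vector $\omega$ with $R_v\ge c_v(\omega)h$ for all $v$.

(ii) If \textbf{H1)} and \textbf{H2)} hold and $R_v^*>c_v(\omega)h$ for all $v$ and some $\omega$, then the conclusions of Theorem \ref{suff} hold with $(a_W)$ in place of $(a)$.
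\end{theorem}

\begin{corollary}\label{sym}
Let $\mathscr G$ be an undirected tree with $N\ge3$, and let \textbf{H1)} and \textbf{H2)} hold. Let $F$ be the union of $W$ and the set of neighbors of leaves outside $W$. Then the threshold for a common rate under $(a_W)$ and $(b)$ is $(2-1/|F|)h$.
\end{corollary}

\noindent\textbf{Proof}:
We show that $\min_\omega\max_vc_v(\omega)=2-1/|F|$. For $v\in W$, let $Y_v=\{v\}$. For $v\in F\setminus W$, let $Y_v$ consist of $v$ and one adjacent leaf outside $W$. Since no two leaves are adjacent, these $|F|$ sets are disjoint. Moreover $c_v(\omega)\ge2-\omega(Y_v)$. This gives the lower bound.

For the upper bound, let $\omega$ be uniform on $F$. Clearly $c_v(\omega)\le2-1/|F|$ for $v\in F$. If $v\notin F$, each set $V_{vj}$ contains a leaf of $\mathscr G$. Either this leaf is in $W$, or its neighbor is in $F$ and hence differs from $v$. In both cases $V_{vj}$ meets $F$, so again $c_v(\omega)\le2-1/|F|$. \qed

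\begin{remark}
For $W=\emptyset$, the threshold is $h$ on a star and $3h/2$ on every path with $N\ge4$. Requiring $(a)$ raises both to $(2-1/N)h$. The case $W=\emptyset$ also describes decoders that may use the listener's own measurements and inputs. Under \textbf{H2)} and $(b)$, a listener can then estimate its neighbors by estimating itself.
\end{remark}

\section{Numerical Example}

Consider ten agents with $A=4.5$ and $B=C=1$, each sending one symbol per step from a common alphabet. If the threshold is $ch$, the alphabet needs at least $4.5^c$ symbols, and any larger size suffices. Theorems \ref{suff} and \ref{nec} and Corollary \ref{sym} give the least sizes below. The path is labeled in order.
\begin{center}
\begin{tabular}{llccc}
\hline
Graph & $W$ & $c$ & $4.5^c$ & Least size\\
\hline
star & $\emptyset$ & $1$ & $4.50$ & $5$\\
path & $\emptyset$ & $3/2$ & $9.55$ & $10$\\
path & $\{5\}$ & $5/3$ & $12.27$ & $13$\\
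any strongly connected & $V$ & $19/10$ & $17.42$ & $18$\\
\hline
\end{tabular}
\end{center}
With all agents observed, $17$ symbols fail even on the complete graph. By Theorem \ref{celaw}, $18$ symbols succeed on the unweighted directed cycle under the law (\ref{ce}) with $K=1$.

In the four-agent example of \cite{MLZ}, $r=2$ and $A$ has eigenvalues $1$ and $0.5$. The simulation there uses $\gamma=0.95$ and, by (\ref{mlzrate}), $2\log41\approx10.7$ bits per agent and step. By Remarks \ref{collector} and \ref{speed}, the threshold for that convergence factor is $1.5\log(1/0.95)\approx0.111$ bits.

\section{Conclusion}

For noise-free, stabilizable and detectable agents, we determined up to its boundary the region of data rates for joint inter-agent state observation and average synchronization. It depends on the graph only through the set of agents that can reach all others. On undirected trees, we also determined how the region grows when fewer agents have to be observed.

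The protocols that approach these limits use long blocks and exact models, and their transients can be large. We have not decided which boundary points are attainable. The rate region under the law (\ref{ce}) on general graphs, and the region for partial observation on graphs other than trees, are not settled here.

\section*{Appendix}
\setcounter{equation}{0}
\def\theequation{A.\arabic{equation}}
\def\thelemma{A.\arabic{lemma}}

For the lower bounds, suppose that $h>0$ and that the objectives under consideration hold locally. Choose a real $d_+\times n$ matrix $P_+$ of full row rank with $P_+A=\Lambda_+P_+$, where $\Lambda_+$ carries exactly the eigenvalues of $A$ of modulus greater than one. Then $|\det\Lambda_+|=2^h$. Let $P_+^\dagger$ be a right inverse of $P_+$.

Given a nonempty $U\subseteq V_0$, let $\xi_i$, $i\in U$, be independent and uniform on $[0,\varepsilon]^{d_+}$. Put $x_i(0)=P_+^\dagger\xi_i$ for $i\in U$ and $x_i(0)=0$ otherwise. We take $\varepsilon$ so small that the objectives hold for all these initial states. For a horizon $t$, define
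\[
X_i=\lfloor\pi_i\Lambda_+^t\xi_i\rfloor,\qquad S=\sum_{i\in U}X_i .
\]

\begin{lemma}\label{ent}
We have $H(X_i)=ht+O(1)$ and $H(S)=ht+O(1)$. If $Z_t$ are random elements, and Borel functions $z_t$ of $Z_t$ satisfy $z_t-\bar x(t)\to0$ almost surely, then $H(S\mid Z_t)=o(t)$.
\end{lemma}

\noindent\textbf{Proof}:
The vector $\pi_i\Lambda_+^t\xi_i$ is uniform on a set of volume $(\pi_i\varepsilon)^{d_+}2^{ht}$. So each value of $X_i$ has probability $O(2^{-ht})$, and by independence $H(S)\ge H(X_i)\ge ht-O(1)$.

The norms $\|\Lambda_+^{-t}\|$ are bounded. Hence there is a ball $\mathcal B$, independent of $t$, such that $\Lambda_+^t\mathcal B$ contains the unit cube at each possible value of $X_i$ or $S$. Comparing volumes, each of these variables has $O(2^{ht})$ values. This gives the upper bounds.

Finally, $\|S-P_+\bar x(t)\|_\infty\le N$. The event $\|P_+(z_t-\bar x(t))\|_\infty\le1$ has probability $1-o(1)$. On this event, $S$ is one of at most $(2N+3)^{d_+}$ points determined by $Z_t$. Conditioning on its indicator gives
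\[
H(S\mid Z_t)\le1+d_+\log(2N+3)+o(1)\big(ht+O(1)\big).
\]
This is $o(t)$. \qed

\begin{lemma}\label{sim}
Let $V'\subseteq V$, and let $\partial V'$ be the set of agents outside $V'$ that are heard by some agent in $V'$. Each symbol of an agent in $V'$ is a Borel function of the initial states in $V'$ and the earlier symbols of $\partial V'$. Each state $x_i(t)$, $i\in V'$, is a Borel function of these initial states and the symbols of $\partial V'$ up to time $t$.
\end{lemma}

\noindent\textbf{Proof}:
From these data, the symbols, inputs, states and outputs of the agents in $V'$ can be computed in chronological order, using (\ref{agent}) and the maps of the protocol. \qed

\vskip 0.1cm
The next lemma is the rectangle property \cite{KN}.

\begin{lemma}\label{rect}
Let $\zeta_1,\dots,\zeta_k$ be independent, and let $\Pi$ be a finite sequence of finite-valued symbols. Suppose that each symbol is a function of the earlier ones and of one $\zeta_a$, where $a$ depends only on the position of the symbol. Then $\zeta_1,\dots,\zeta_k$ are conditionally independent given any initial segment of $\Pi$. If $Y_a$ is a finite-valued vector function of $\zeta_a$ and $S=\sum_aY_a$, then
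\[
H(Y_a\mid\Pi)=H\big(S\mid\Pi,(\zeta_b)_{b\ne a}\big)\le H(S\mid\Pi).
\]
\end{lemma}

\noindent\textbf{Proof}:
The event that an initial segment takes a given value is an intersection of conditions, each on a single $\zeta_a$. It is therefore a product set, and conditioning on it preserves independence. Hence $H(Y_a\mid\Pi)=H(Y_a\mid\Pi,(\zeta_b)_{b\ne a})$. Given $(\zeta_b)_{b\ne a}$, the vectors $Y_a$ and $S$ determine each other. \qed

\vskip 0.2cm
\noindent\textbf{Proof of Theorem \ref{suff}}:
If all eigenvalues of $A$ lie in the open unit disk, take $u_i=0$ and $\hat x_j=0$. Otherwise, let $P$ be a real $d\times n$ matrix of full row rank whose kernel is the stable subspace of $A$, with $PA=\Lambda P$ and $\Lambda$ in real Jordan form. Let $P^\dagger$ be the right inverse of $P$ whose range is the complementary invariant subspace. Let $\mu_\ell\ge1$ be the modulus of the eigenvalues of the block that contains coordinate $\ell$. Then $\sum_\ell\log\mu_\ell=h$, and for a constant $C_0$,
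\begin{equation}\label{growth}
\|\Lambda^tz\|\le C_0(1+t)^n\max_\ell\mu_\ell^t\,|[z]_\ell| .
\end{equation}
In this proof and the next, $\xi_i=Px_i(0)$. The inputs will be zero during the first $n$ steps. By \textbf{H2)}, the unobservable subspace lies in $\ker P$, so agent $i$ obtains $\xi_i$ from $y_i(0),\dots,y_i(n-1)$.

The inequalities (\ref{region}) are strict. So, as in Remark \ref{collector}, there is a rational probability vector $\omega$ on $V_0$ with $R_j^*>c_jh$, where $c_j=2-\omega_j$ on $V_0$ and $c_j=1$ elsewhere. Choose a positive integer $J$ such that all $J\omega_j$ are integers. For an integer $\tau\ge n$, to be fixed below, put
\[
T=J\tau,\qquad b_\ell=\lceil2\mu_\ell^\tau\rceil\le3\mu_\ell^\tau .
\]

\emph{Step 1: Words.}
For $i\in V_0$ and each $\ell$, expand
\[
[\pi_i\xi_i]_\ell=g+\sum_{\kappa\ge1}f_\kappa b_\ell^{-\kappa},\qquad g=\lfloor[\pi_i\xi_i]_\ell\rfloor,
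\]
with the usual digits $f_\kappa\in\{0,\dots,b_\ell-1\}$. Let $e_\kappa$ be the sign of $g$ for $\kappa\le|g|$, and $0$ for $\kappa>|g|$. The \emph{word} $w_i^\kappa\in\mathbb Z^{2d}$ consists of the pairs $(e_\kappa,f_\kappa)$ of all $d$ coordinates. Let $\val_\kappa:\mathbb R^{2d}\to\mathbb R^d$ be the linear map that sends the $\ell$th pair $(e,f)$ to $e+fb_\ell^{-\kappa}$. Put
\[
z_i^\kappa=\val_\kappa(w_i^\kappa),\qquad w^\kappa=\sum_{i\in V_0}w_i^\kappa,\qquad z^\kappa=\val_\kappa(w^\kappa).
\]
We call $w^\kappa$ a \emph{total}. By construction $\pi_i\xi_i=\sum_\kappa z_i^\kappa$. For each initial state and all large $\kappa$,
\begin{equation}\label{tail}
\sum_{\kappa'>\kappa}|[z_i^{\kappa'}]_\ell|\le b_\ell^{-\kappa}.
\end{equation}

Every item transmitted below is an integer combination $\sum_i\alpha_iw_i^\kappa$ with $\sum_i|\alpha_i|\le c$, where $c=N$. Such an item is determined by its residue in the group
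\[
\mathbb G=\prod_{\ell=1}^d\big(\mathbb Z_{2c+1}\times\mathbb Z_{2cb_\ell}\big),
\]
and $\log|\mathbb G|\le h\tau+d\log\big(6c(2c+1)\big)$.

\emph{Step 2: Communication.}
\emph{Stage} $k\ge1$ consists of the indices $(k-1)J<\kappa\le kJ$. Assign to each of the $J$ positions in a stage a \emph{collector} in $V_0$, so that agent $j$ has $J\omega_j$ positions. For each collector $\rho$, fix a spanning tree of $V_0$ directed toward $\rho$.

\emph{Block} $k\ge0$ consists of the times $kT,\dots,(k+1)T-1$. A word of stage $k$ with collector $\rho$ is handled as follows.
\begin{itemize}
\item An agent at depth $q\ge1$ in the tree of $\rho$ adds its word to the partial sums of its children, and sends the result in block $k+N-q$. Thus $\rho$ knows the total before block $k+N$.
\item Every agent of $V$ at distance $q\ge0$ from $\rho$ sends the total in block $k+N+q$.
\end{itemize}
Each transmission uses only data available before its block starts, and blocks $0$ and $1$ carry no data. Fill unused positions in the first blocks with zeros. Then in each block, agent $j$ sends $J$ totals and, if $j\in V_0$, also $J(1-\omega_j)$ partial sums. Its rate is $c_j\tau^{-1}\log|\mathbb G|$, which is below $R_j^*$ once $\tau$ is large. Fix such a $\tau$. If $2^{R_j^*}$ is an integer, the message of a block fits into $T$ symbols of an alphabet of that size.

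Put $t_k=(k+2N)T$. Before time $t_k$, every agent knows the totals of stages $1,\dots,k$, and they appear in its own stream.

\emph{Step 3: Inputs and estimates.}
With sums over the indices of stage $k$, define
\[
\Delta_i(k)=
\begin{cases}
\sum_\kappa\big(z^\kappa-z_i^\kappa/\pi_i\big), & i\in V_0,\\
\sum_\kappa z^\kappa-\xi_i, & i\notin V_0,\ k=1,\\
\sum_\kappa z^\kappa, & i\notin V_0,\ k\ge2.
\end{cases}
\]
Agent $i$ knows $\Delta_i(k)$ at time $t_k$, and $\sum_i\pi_i\Delta_i(k)=0$. By \textbf{H1)}, the pair $(\Lambda,PB)$ is controllable. Since $\Lambda$ is invertible and $T\ge d$, there are matrices $F_0,\dots,F_{T-1}$ with
\begin{equation}\label{steer}
\sum_{\sigma=0}^{T-1}\Lambda^{-\sigma-1}PBF_\sigma=I_d .
\end{equation}
Let the inputs and estimates be zero before $t_1$. For $k\ge1$ and $0\le\sigma<T$, let
\begin{align}
u_i(t_k+\sigma)&=F_\sigma\Lambda^{t_k}\Delta_i(k),\label{input}\\
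\hat x_j(t_k+\sigma)&=P^\dagger\Lambda^{t_k+\sigma}\sum_{\kappa\le kJ}z^\kappa.\label{estimate}
\end{align}
This defines a conservative protocol.

\emph{Step 4: Convergence.}
By (\ref{steer}) and induction on $k$,
\[
Px_i(t_{k+1})=\Lambda^{t_{k+1}}\Big(\xi_i+\sum_{k'\le k}\Delta_i(k')\Big).
\]
Also $P\bar x(t)=\Lambda^t\sum_\kappa z^\kappa$. Hence
\[
P(x_i-\bar x)(t_{k+1})=\Lambda^{t_{k+1}}\sum_{\kappa>kJ}\big(z_i^\kappa/\pi_i-z^\kappa\big),
\]
where the terms $z_i^\kappa/\pi_i$ are absent if $i\notin V_0$. By (\ref{tail}), the $\ell$th entries of this sum, of $\Delta_i(k)$ and of $\sum_{\kappa>kJ}z^\kappa$ are
\[
O(b_\ell^{-kJ})=O(2^{-kJ}\mu_\ell^{-kT}).
\]
By (\ref{growth}), multiplying any of these vectors by $\Lambda^t$ with $t\le t_{k+1}$ gives $O(k^n2^{-kJ})$. Since blocks have fixed length, $u_i(t)$, $P(x_i-\bar x)(t)$ and $P(\hat x_j-\bar x)(t)$ decay exponentially.

The stable component of $x_i$ obeys a stable system driven by $u_i$, so it also decays exponentially. The stable component of $\bar x$ decays exponentially, and that of $\hat x_j$ is zero. This proves $(a)$ and $(b)$. \qed

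\vskip 0.2cm
\noindent\textbf{Proof of Theorem \ref{celaw}}:
Stabilizability of $(A,BK)$ implies \textbf{H1)}. We may take $\omega$ rational and supported on $V_c$, and we modify the preceding protocol. Here $V_0=V$, and $\pi$ is rational.

Consider a word index $\kappa$ of stage $k$ with collector $\rho\in V_c$. Deleting $\rho$ leaves an acyclic graph. So we can number the other agents $1,\dots,N-1$ in such a way that each hears only $\rho$ and agents with smaller numbers. Put $\psi_\rho=0$ and $\eta_\rho=0$, and define in this order
\[
\psi_i=\frac{w_i^\kappa/\pi_i+\sum_ja_{ij}\psi_j}{\sum_ja_{ij}},\qquad
\eta_i=\frac{1+\sum_ja_{ij}\eta_j}{\sum_ja_{ij}} .
\]
Then $(\mathcal L\psi)_i=w_i^\kappa/\pi_i$ and $(\mathcal L\eta)_i=1$ for $i\ne\rho$. The $\eta_i$ are constants. For an integer $D$ that depends only on $\mathscr G$, each $D\psi_i$ is an integer combination of the words $w_j^\kappa$. Enlarge the constant $c$ of Step 1 to cover these combinations.

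In place of a partial sum, the agent with number $q$ sends $D\psi_i$ in block $k+q$. From $\pi^T\mathcal L\psi=0$ we get
\[
w^\kappa=w_\rho^\kappa+\pi_\rho\sum_ja_{\rho j}\psi_j .
\]
So $\rho$ knows the total before block $k+N$, and it is distributed as before. The number of items sent by each agent is unchanged, so the rates are below $R_j^*$ for large $\tau$.

Put $\phi_i^\kappa=\val_\kappa(\psi_i-\eta_iw^\kappa)$. Then
\[
(\mathcal L\phi^\kappa)_i=z_i^\kappa/\pi_i-z^\kappa
\]
for $i\ne\rho$. This also holds for $i=\rho$, because both sides have $\pi$-weighted sum zero. Let $\Phi_i(k)$ be the sum of the $\phi_i^\kappa$ over stage $k$. It is a function of $M_i(t_k)$, and $-(\mathcal L\Phi(k))_i=\Delta_i(k)$.

The pair $(\Lambda,PBK)$ is controllable, so (\ref{steer}) has a solution of the form $F_\sigma=KF_\sigma'$. Add the term $F'_\sigma\Lambda^{t_k}\Phi_j(k)$ to the estimate (\ref{estimate}). The original estimate is the same for all agents and cancels in (\ref{ce}). Hence (\ref{ce}) produces exactly the input (\ref{input}). Finally, $\Phi_j(k)$ is a fixed linear combination of the vectors $z_i^\kappa$ of stage $k$. By (\ref{tail}) and (\ref{growth}), the added term decays exponentially, and Step 4 applies. \qed

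\vskip 0.2cm
\noindent\textbf{Proof of Theorem \ref{tree}}:

\textbf{Part (ii).}
The functions $c_v$ are continuous, so we may take $\omega$ rational. Use the protocol of Theorem \ref{suff}, with one change for each $v\notin W$.

In a given block, the totals that $v$ forwards for other collectors form one list for each $j\in N_v$. This list holds the $J\omega(V_{vj})$ totals whose collector is in $V_{vj}$. Agent $j$ was due to send the same totals in the preceding block, so it knows the list. Put $\beta=J\min_j\omega(V_{vj})$, and let $g_j\in\mathbb G^\beta$ be the first $\beta$ entries of the list of $j$. Fix $j_0\in N_v$. Instead of all the $g_j$, agent $v$ sends the differences $g_j-g_{j_0}$, $j\ne j_0$.

Each neighbor knows one $g_j$ and so recovers all of them. By induction on the blocks, every agent learns the same items at the same times as before. Agent $v$ now sends $Jc_v(\omega)$ elements of $\mathbb G$ per block, and the streams of the agents in $W$ still contain all totals. Steps 3 and 4 give $(a_W)$ and $(b)$.

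\textbf{Part (i).}
We may assume $h>0$. Use the random initial states of Lemma \ref{ent} with $U=V$, and a horizon $t$. Write $\xi_{V'}=(\xi_i)_{i\in V'}$ and $\xi_{-v}=\xi_{V\setminus\{v\}}$. For adjacent $v$ and $j$, let $\Pi_{vj}=\Pi_{jv}$ list the symbols of $v$ and $j$ up to time $t$, in the order of their slots. Let $\Pi_v$ list those of $v$ and all its neighbors. A superscript $<\nu$ denotes the part before slot $\nu$. Define
\[
q_{jv}=\sum_{\nu\text{ of }j}I\big(S;s_\nu\mid\Pi_{vj}^{<\nu}\big),
\]
where the sum is over the slots of $j$ up to time $t$. This is the information about $S$ that is first supplied by $j$ on the edge $\{v,j\}$. We will construct $\omega$ from these numbers.

\emph{Step 1: Edges.}
By Lemma \ref{sim}, $x_j(t)$ is a function of $\xi_{V_{vj}}$ and $M_v$. So $(b)$ and Lemma \ref{ent} give
\begin{equation}\label{side}
H(S\mid M_v,\xi_{V_{vj}})=o(t).
\end{equation}
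Again by Lemma \ref{sim}, $\Pi_{vj}$ satisfies the hypothesis of Lemma \ref{rect} for the two variables $\xi_{V_{vj}}$ and $\xi_{V_{jv}}$. That lemma and (\ref{side}) show that $\sum_{i\in V_{jv}}X_i$ has entropy $o(t)$ given $\Pi_{vj}$. By symmetry, so does $\sum_{i\in V_{vj}}X_i$. Thus $H(S\mid\Pi_{vj})=o(t)$, and by the chain rule
\begin{equation}\label{edge}
q_{jv}+q_{vj}=I(S;\Pi_{vj})=ht+o(t).
\end{equation}

\emph{Step 2: Nodes.}
Fix $v$, and let $(Z,N')$ be one of the following pairs:
\begin{itemize}
\item $Z$ is constant and $N'=N_v$;
\item $Z=\xi_{V_{vk}}$ and $N'=N_v\setminus\{k\}$, for some $k\in N_v$.
\end{itemize}
Let $\nu$ be a slot of some $j\in N'$. By Lemma \ref{sim}, $s_\nu$ is a function of $\Pi_{vj}^{<\nu}$ and $\xi_{V_{vj}}$, while $(\Pi_v^{<\nu},Z)$ is a function of $\Pi_{vj}^{<\nu}$ and $\xi_{V_{jv}}$. By Lemma \ref{rect}, they are conditionally independent given $\Pi_{vj}^{<\nu}$. Since $\Pi_v^{<\nu}$ includes $\Pi_{vj}^{<\nu}$,
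\begin{align*}
I(S;s_\nu\mid\Pi_v^{<\nu},Z)&=I(S,\Pi_v^{<\nu},Z;s_\nu\mid\Pi_{vj}^{<\nu})\\
&\ge I(S;s_\nu\mid\Pi_{vj}^{<\nu}).
\end{align*}
Put $Q=\sum_{\nu\text{ of }v}I(S;s_\nu\mid\Pi_v^{<\nu},Z)$. Expanding $I(S;\Pi_v\mid Z)$ by the chain rule, we obtain
\begin{equation}\label{node}
Q+\sum_{j\in N'}q_{jv}\le I(S;\Pi_v\mid Z)\le ht+O(1).
\end{equation}

\emph{Step 3: Rates.}
If $v\in W$, take the first pair in Step 2. If $v\notin W$, take the second, with any $k\in N_v$. In both cases
\begin{equation}\label{decode}
H(S\mid M_v,Z)=o(t).
\end{equation}
In the first case this follows from $(a_W)$, $(b)$ and Lemma \ref{ent}, and in the second it is (\ref{side}). Also $H(S\mid Z)\ge H(X_v)\ge ht-O(1)$. Therefore
\begin{equation}\label{first}
H(M_v)\ge H(M_v\mid Z)\ge ht+H(M_v\mid S,Z)-o(t).
\end{equation}

The symbols of the neighbors of $v$ are determined by $\xi_{-v}$ and the earlier symbols of $v$, and $Z$ is a function of $\xi_{-v}$. Hence
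\begin{align*}
H(M_v\mid S,Z)&\ge\sum_{\nu\text{ of }v}H(s_\nu\mid\Pi_v^{<\nu},S,Z)\\
&=\sum_{\nu\text{ of }v}H(s_\nu\mid\Pi_v^{<\nu},Z)-Q\\
&\ge H(\Pi_v\mid\xi_{-v})-Q.
\end{align*}
Given $\xi_{-v}$, the vectors $X_v$ and $S$ determine each other. So by (\ref{decode}),
\[
H(\Pi_v\mid\xi_{-v})\ge H(X_v)-H(S\mid\Pi_v,\xi_{-v})\ge ht-o(t).
\]
Combining these bounds with (\ref{node}) and (\ref{first}) gives
\begin{equation}\label{rate}
H(M_v)\ge ht+\sum_{j\in N'}q_{jv}-o(t).
\end{equation}

\emph{Step 4: The vector $\omega$.}
Choose a sequence of horizons along which every ratio $q_{jv}/(ht)$ converges, and call the limits $\bar q_{jv}$. By (\ref{edge}), $\bar q_{jv}+\bar q_{vj}=1$. Define
\[
\omega_v=1-\sum_{j\in N_v}\bar q_{jv}.
\]
By (\ref{node}) with constant $Z$, we have $\omega_v\ge0$. A tree has one edge fewer than it has nodes, so $\omega(V)=1$. For the same reason,
\[
\omega(V_{vj})=|V_{vj}|-(|V_{vj}|-1)-\bar q_{vj}=\bar q_{jv}.
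\]
Now divide (\ref{rate}) by $t$ and pass to the limit. For $v\in W$ this gives $R_v\ge(2-\omega_v)h$. For $v\notin W$ it gives $R_v\ge(2-\omega_v-\omega(V_{vk}))h$ for every $k\in N_v$. Hence $R_v\ge c_v(\omega)h$ for all $v$. \qed

\end{document}
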